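# Lifting and Combining Evidence by Liquidation

Claude

*Autonomous unpublished manuscript*

## Abstract

An e-process can lose its validity when its filtration is enlarged. Choe and Ramdas showed that an increasing function of the running maximum always restores validity if and only if it is an *adjuster*, and they left other transformations open. We characterize all of them. A Borel function of the observed path lifts every e-process to every finer filtration if and only if it is bounded, on every path, by the proceeds of selling one unit of the e-process in installments. We also determine which lifters are admissible. No nonconstant adjuster is, and each has an explicit admissible improvement. The cost of lifting obeys an integral test in the effective number of records of the path, which can be far smaller than the logarithm of the evidence. Finally, we characterize all history-dependent rules for combining finitely many e-processes under any known pattern of inclusions among their filtrations.

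## 1 Introduction

How much of the evidence collected in a coarse filtration can be reported by someone who also sees a finer one? The question arises whenever a sequential test is built from ranks, conformal p-values or invariant statistics while the analyst watches the raw data. Choe and Ramdas (2026) settled it for reports that are increasing functions of the running maximum. This paper allows the report to depend arbitrarily on the time and on the whole path, for one process or for several.

### 1.1 Background: E-processes, e-lifters, and adjusters

Time is discrete, and all filtrations are trivial at time zero. An *e-process* for a family $\mathcal P$ in a filtration $\mathbb G$ is a nonnegative adapted process $(e_t)$ such that $\mathbb E_P[e_\tau]\le1$ for all $P\in\mathcal P$ and all bounded $\mathbb G$-stopping times $\tau$. Allowing unbounded times gives the same notion (Ramdas et al., 2020, Lemma 6). A stopping time is either identically zero or always positive, so we set every e-process equal to one at time zero. We take inputs to be finite. An infinite value has null probability zero, and one can report $\infty$ after it.

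Let $\mathcal S=\bigsqcup_{t\ge0}[0,\infty)^t$ be the set of *histories*, including the empty history $\varnothing$. Concatenation is written $vu$. For a history $x_{1:t}$, put $x_0=1$ and $x_t^*=\max_{0\le s\le t}x_s$.

A *transform* is a Borel function $L$ from nonempty histories to $[0,\infty]$. We abbreviate $L(x_{1:t})$ to $L_t$. It is convenient to define $L(\varnothing)$ as the value of $L$ at the one-step history $(0)$.

A transform is an **e-lifter** if, for every $\mathcal P$, all filtrations $\mathbb G\subseteq\mathbb F$ and every e-process $e$ for $\mathcal P$ in $\mathbb G$, the values $L(e_{1:t})$, $t\ge1$, form an e-process for $\mathcal P$ in $\mathbb F$. It is **admissible** if no other e-lifter is at least as large at every history.

An *adjuster* is a nondecreasing function $A:[1,\infty)\to[0,\infty)$ with
$$\int_1^\infty A(y)\,y^{-2}\,dy\le1. \tag{1}$$
Choe and Ramdas (2026, Theorems 2 and 3) prove that, for nondecreasing $A$, the transform $A(x_t^*)$ is an e-lifter exactly when (1) holds. They ask for other forms of e-lifters, and for one that is more powerful than an adjuster.

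### 1.2 A motivating example from batched monitoring

Suppose that a rank-based e-process is updated once per batch of data and equals $100$ after the first batch. The default adjuster of Choe and Ramdas is
$$A_{\rm mix}(y)=\int_0^1\kappa y^{1-\kappa}\,d\kappa=\frac{y-1-\log y}{\log^2y},$$
and it reports $4.45$. The discount is heavy because the same formula must protect against a process that creeps through every level below $100$, which this one did not do.

We will obtain an e-lifter that is at least $A_{\rm mix}(x_t^*)$ on every path and reports $33.45$ here. On the history $(10,100)$ it reports $12.26$. No e-lifter improves on it uniformly.

### 1.3 Related work on lifting and merging

Adjusters originate with Shafer et al. (2011) and Dawid et al. (2011a,b), who hedge them by mixtures of threshold stopping rules. Our improvement of an adjuster is the cash realized by that hedge. Examples of nondecreasing e-processes that do not come from adjusters are given by de Heide (2026, Appendix B.6) and Chugg et al. (2026, Proposition 7).

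The validity of selling in installments is the familiar validity of randomized stopping. Tavyrikov et al. (2026, Lemma 4.4) use it to calibrate Simes' test, with sales of one process depending on the others. Our contribution is the converse, that such rules exhaust what is possible, together with its consequences. Selling in installments is also the one-way trading problem of El-Yaniv et al. (2001). The sum of relative record increments used in Section 4 appears in their analysis.

Wang (2025) shows that the admissible ways to merge arbitrary e-values are weighted averages. De Heide (2026) carries this over to functions of the current values of e-processes in one filtration, leaving history-dependent mergers open. Complete classes under one-step conditional constraints are due to Vovk and Wang (2024) and Clerico (2026). The e-process property is not such a constraint on the observed path. Larsson et al. (2025) allow arbitrary linear constraints and describe the e-variables through the closure of a cone. Our descriptions are explicit and involve no closure.

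Two proof techniques are borrowed. Continuation values followed by measurable selection are used by Bouchard and Nutz (2015) and Clerico (2026). Weak compactness of randomized stopping times (Baxter and Chacon, 1977) is used by Bayraktar and Zhou (2016) for hedging with divisible American options, and we take the word "liquidation" from them.

**Paper outline.** Section 2 introduces liquidation rules. Section 3 characterizes e-lifters and their admissibility, and Section 4 quantifies the cost of lifting. Section 5 treats several e-processes, and Section 6 discusses the scope of the results. Proofs are in the appendices.

## 2 Liquidating anytime-valid evidence

### 2.1 Liquidation rules

Regard $p(x_{1:t})=x_t$ as the current price of an asset, with $p(\varnothing)=1$. We own one unit and may sell but never buy.

A **liquidation rule** is a Borel function $w:\mathcal S\to[0,1]$ that vanishes where $p=0$ and satisfies $\sum_{s=0}^t w(x_{1:s})\le1$ at every history. Writing $w_s=w(x_{1:s})$, its *cash* and *holding* are
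$$C^w(x_{1:t})=\sum_{s=0}^t w_sx_s,\qquad h^w(x_{1:t})=1-\sum_{s=0}^t w_s .$$
We omit the superscript when the rule is clear. Note that $C(\varnothing)=C((0))$, in line with our convention for transforms. A *record rule* sells only at time zero and at times when $x_t>x_{t-1}^*$.

Summation by parts gives
$$\sum_{t=0}^{T-1}C_t\Big(\frac1{x_t^*}-\frac1{x_{t+1}^*}\Big)+\frac{C_T}{x_T^*}=\sum_{t=0}^T w_t\frac{x_t}{x_t^*}\le1-h_T, \tag{2}$$
with equality for record rules.

### 2.2 From adjusters to liquidation rules

Call an adjuster *exact* if it is right-continuous and (1) is an equality. Every adjuster lies below an exact one, obtained by taking the right-continuous version and adding a constant.

For exact $A$, set $A(1-)=0$ and $\mu(du)=u^{-1}dA(u)$. By Fubini's theorem $\mu$ is a probability measure on $[1,\infty)$, and $A(y)=\int_{[1,y]}u\,\mu(du)$. Consider the record rule
$$w_0=\mu(\{1\}),\qquad w_t=\mu\big((x_{t-1}^*,x_t^*]\big).$$
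Its cash is
$$A^\sharp(x_{1:t})=A(x_t^*)+\sum_{s=1}^t\int_{(x_{s-1}^*,\,x_s^*]}(x_s-u)\,\mu(du). \tag{3}$$
The adjuster credits each sale at its threshold $u$, whereas $A^\sharp$ credits the price obtained. For example,
$$A_{\rm mix}^\sharp(x_{1:t})=\frac12+\sum_{s=1}^t x_s\big[H(x_{s-1}^*)-H(x_s^*)\big],\qquad H(y)=\frac{\log y-1+1/y}{\log^2y},$$
with $H(1)=1/2$. This gives the numbers in Section 1.2.

## 3 Characterizing all e-lifters

### 3.1 The complete class theorem

**Theorem 1 (Lifting is liquidation).** *For any transform $L$, the following are equivalent.*

*(a) $L$ is an e-lifter.*

*(b) $\mathbb E_P[\sup_{t\ge1}L(e_{1:t})]\le1$ for every $P$ and every e-process $e$ for $P$, in any filtration.*

*(c) $L$ has the lifting property for point nulls on finite sample spaces.*

*(d) There is a liquidation rule $w$ such that $L\le C^w$ at every history.*

No monotonicity, continuity, boundedness or finite horizon is assumed. The rule in (d) is Borel, and there is no exceptional set of paths.

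The substantial implication is (c) $\Rightarrow$ (d), and it rests on the following value function. A *scenario* is a finitely supported distribution $\pi$ of a random history $Y\in\mathcal S$. Pad $Y$ with zeros to obtain a sequence $Y_1,Y_2,\dots$, and define
$$\beta(\pi)=\sup_{\tau\ge1}\mathbb E_\pi[Y_\tau],\qquad V_L(v,m)=\sup\{\mathbb E_\pi[L(vY)]:\beta(\pi)\le m\},\quad m\ge0. \tag{4}$$
Here $\tau$ ranges over bounded stopping times of the coordinate filtration on $[0,\infty)^{\mathbb N}$. The second argument is needed because the current value of an e-process does not bound its conditional future value.

The proof in Appendix A.2 maintains cash $c$ and holding $h$ with $V_L(v,m)\le c+hm$ for all $m$. After the next price $x$ arrives, the concave function $V_L(vx,\cdot)$ lies below the convex function $m\mapsto c+h\max(x,m)$. A line separating the two determines how much to sell.

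### 3.2 Admissible e-lifters

Liquidation rules can be wasteful. For instance, selling everything when the price first falls below $1/2$ is worse than selling at time zero. The next theorem identifies the rules that cannot be improved.

**Theorem 2 (Admissibility).**

*(a) An e-lifter is admissible if and only if it is the cash $C$ of a liquidation rule satisfying*
$$\inf_{m>p(v)}\frac{C(v)+h(v)m-V_C(v,m)}{m-p(v)}=0\quad\text{for every }v\in\mathcal S\text{ with }p(v)>0. \tag{5}$$

*(b) The cash of a record rule is admissible if and only if $\inf_{u\in\mathcal S}h(vu)=0$ for every $v\in\mathcal S$.*

*(c) Every lower semicontinuous e-lifter is dominated by an admissible e-lifter.*

For the rule in Section 2.2 we have $h_t=\mu((x_t^*,\infty))$, which a large enough next price makes arbitrarily small. Part (b) and formula (3) therefore give the following.

**Corollary 1 (Improving every adjuster).** *If $A$ is an exact adjuster, then $A^\sharp$ is an admissible e-lifter and $A^\sharp(x_{1:t})\ge A(x_t^*)$. The inequality is strict whenever $\mu((x_{s-1}^*,x_s^*))>0$ for some $s\le t$. In particular, the only adjuster that is admissible among e-lifters is $A\equiv1$.*

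For a strictly increasing adjuster such as $A_{\rm mix}$, the improvement is strict from the first time the input exceeds one.

## 4 The cost of lifting

Although e-lifters form a larger class than adjusters, each one obeys (1) along each individual path.

**Corollary 2 (Pathwise adjusters and memoryless lifters).**

*(a) For every e-lifter $L$ and every infinite path $x$, the function $A_x(y)=\sup\{L_t:t\ge1,\ x_t^*\le y\}$ is an adjuster. Here $\sup\emptyset=0$.*

*(b) A transform $f(x_t^*,x_t)$, monotone or not, is an e-lifter if and only if there is an adjuster $A$ with $f(y,x)\le A(y)$ for all $y\ge1$ and $0\le x\le y$.*

Part (b) contains the lifting characterization of Choe and Ramdas. It also shows that no two-argument adjuster of Dawid et al. (2011b) can improve on ordinary adjusters as a lifter. Choe and Ramdas had examined particular examples.

What a general e-lifter gains is the ability to fit its adjuster to the path. To measure this, define the *effective number of records*
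$$D_t=1+\sum_{s=1}^t\Big(1-\frac{x_{s-1}^*}{x_s^*}\Big).$$
If the maximum has increased $N_t$ times, then $D_t\le1+\min\{N_t,\log x_t^*\}$.

**Theorem 3 (An integral test for the cost of lifting).** *Let $g:[1,\infty)\to(0,\infty)$ be nonincreasing.*

*(a) If $g(1)+\int_1^\infty g\le1$, then $x_t^*g(D_t)$ is an e-lifter.*

*(b) If $\int_1^\infty g=\infty$, then for every e-lifter $L$ and every unbounded path,*
$$\liminf_{t\to\infty}\frac{L_t}{x_t^*g(D_t)}=0 .$$

Thus a positive multiple of $x_t^*g(D_t)$ is an e-lifter exactly when $g$ is integrable. One example is $x_t^*/(2D_t^2)$. It retains a fixed fraction of the maximum on histories with a bounded number of records. No adjuster does so, since $A(y)/y\le\int_y^\infty A(u)u^{-2}du\to0$.

For another comparison, take $x_t=\exp(2^t)$, which corresponds to exponential growth observed in batches of doubling size. This lifter loses a factor of at most $2(t+1)^2$, while $A_{\rm mix}$ loses a factor asymptotic to $4^t$.

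## 5 Combining evidence via liquidation

Now consider $K$ e-processes $e^k$ for the same null, in filtrations $\mathbb G^k\subseteq\mathbb F$. What is known about the filtrations is recorded by a preorder $\preceq$ on $\{1,\dots,K\}$ and a possibly empty set $J$ of indices:
$$j\preceq k\ \Rightarrow\ \mathbb G^j\subseteq\mathbb G^k,\qquad k\in J\ \Rightarrow\ \mathbb G^k=\mathbb F. \tag{6}$$
For $k\in J$ we require that $j\preceq k$ for all $j$, and that $k\preceq j$ only for $j\in J$. This ensures that the record includes its own consequences.

A **combiner** is a nonnegative Borel function $L$ of nonempty histories of vectors $x_t=(x_t^1,\dots,x_t^K)$ whose output is an e-process in $\mathbb F$ for every null, all filtrations satisfying (6) and all such inputs.

A **portfolio** consists of weights $\lambda_k\ge0$ summing to one and Borel sales $w_t^k\ge0$ with $\sum_{t\ge0}w_t^k\le\lambda_k$. The sale $w_t^k$ may depend only on $(x^j_{1:t})_{j\preceq k}$. With $x_0^k=1$, the value of the portfolio is
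$$W_t=\sum_{k=1}^K\sum_{s=0}^t w_s^kx_s^k+\sum_{k\in J}\Big(\lambda_k-\sum_{s=0}^t w_s^k\Big)x_t^k. \tag{7}$$
Unsold holdings count only for inputs already valid in $\mathbb F$.

**Theorem 4 (Characterization of combiners).** *A nonnegative Borel function $L$ is a combiner if and only if, for every probability distribution $Q$ on infinite vector paths, there is a portfolio with $L_t\le W_t$ for all $t\ge1$, $Q$-almost surely. In particular, every portfolio value is a combiner.*

The distribution $Q$ is arbitrary and need not be a null distribution. Taking it to be a dominating measure gives one portfolio that is at least as good as $L$ under a whole dominated family of alternatives. Three cases are of particular interest.

- **Unrelated filtrations** ($\preceq$ is equality and $J=\emptyset$). Portfolios lift each input separately and take a fixed weighted average. Nothing is gained by letting the inputs interact.
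- **One coarse and one fine input.** The adjust-then-combine rule of Choe and Ramdas (2026, Corollary 2) is dominated by holding the fine input and applying $A^\sharp$ to the coarse one. Sales of the fine input may use both paths, while sales of the coarse input may use only its own.
- **A common filtration** ($J=\{1,\dots,K\}$). The theorem describes all history-dependent mergers of e-processes.

Unlike Theorem 1, this statement has an exceptional set. In general that is unavoidable.

**Proposition 1 (The exceptional set is needed).** *For three unrelated filtrations, there is a combiner that no portfolio dominates at every history.*

## 6 Discussion

**Is the logarithmic cost necessary?** That depends on the path. If $x_t^*\le\rho x_{t-1}^*$ for a constant $\rho$, then $D_t\ge1+\rho^{-1}\log x_t^*$. Theorem 3(b) then gives $\liminf_t L_t\log x_t^*/x_t^*=0$ on every such unbounded path, for every e-lifter. On these paths (3) also gives $A^\sharp\le\rho A$, so the gain from $A^\sharp$ is modest when the steps are small. When evidence arrives in a few large steps, the logarithmic cost disappears.

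**What lies outside the characterization?** Our transforms must work for all e-processes. Further knowledge about the input permits more. For a positive test martingale, reporting $x_2/x_1$ from time two onward, and zero before, is valid in every finer filtration. Theorem 1 excludes this transform because it forces $L_t\le x_t^*$. That bound also shows that the gains concern reported and combined evidence. For a single level-$\alpha$ test, no e-lifter rejects earlier than the rule $x_t^*\ge1/\alpha$.

## Appendix A. Proofs and supporting lemmas

### A.1 Three lemmas

**Lemma 1 (Randomized stopping).** *Let $(Y_t)_{t\ge t_0}$ and $(w_t)_{t\ge t_0}$ be nonnegative and adapted, with $\sum_tw_t\le\lambda$ for a constant $\lambda$. If $\mathbb E[Y_\tau]\le m$ for all bounded stopping times $\tau\ge t_0$, then $\mathbb E[\sum_tw_tY_t]\le\lambda m$.*

*Proof.* For $u\in[0,\lambda)$, let $\tau_u=\inf\{t\ge t_0:\sum_{s\le t}w_s>u\}$. This is a stopping time, and $\{u:\tau_u=t\}$ has length $w_t$. Hence $\sum_{t\le T}w_tY_t\le\int_0^\lambda Y_{\tau_u\wedge T}\,du$. Take expectations and let $T\to\infty$. ∎

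**Lemma 2 (One sale).** *Let $x,h\ge0$, and let $f:[0,\infty)\to\mathbb R$ be concave with $f(m)\le c+h(x\vee m)$ for all $m$. The numbers $w\in[0,h]$ satisfying*
$$f(m)\le c+wx+(h-w)m\quad\text{for all }m\ge0$$
*form a nonempty interval $[a,b]$, where*
$$a=0\vee\sup_{0\le m<x}\frac{f(m)-c-hm}{x-m},\qquad b=h\wedge\inf_{m>x}\frac{c+hm-f(m)}{m-x}.$$
*When $x=0$, the supremum is over the empty set and $a=0$.*

*Proof.* Put $\phi(m)=f(m)-c-hm$. The hypothesis reads $\phi(m)\le h(x-m)_+$, and the requirement reads $\phi(m)\le w(x-m)$. The latter always holds at $m=x$, so the solutions are the $w$ with $a\le w\le b$.

The hypothesis gives $a\le h$ and $b\ge0$. For $m<x<m'$, concavity gives
$$(m'-x)\phi(m)+(x-m)\phi(m')\le(m'-m)\phi(x)\le0 .$$
Thus $\phi(m)/(x-m)\le-\phi(m')/(m'-x)$. Together these bounds yield $a\le b$. ∎

**Lemma 3 (Continuation values).** *For any transform $L$, the function $V=V_L$ in (4) has the following properties.*

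1. *$V(v,\cdot)$ is nondecreasing and concave, and $V(v,0)\ge L(v)$.*
2. *$V(vx,m)\le V(v,x\vee m)$ for every price $x\ge0$.*
3. *The set $\{(v,m,r):V(v,m)>r\}$ is analytic.*
4. *Under Theorem 1(c), $V(\varnothing,m)\le1\vee m$, and $V$ is finite everywhere.*
5. *If $L\le C^w$, then $V(v,m)\le C^w(v)+h^w(v)m$.*

*Proof.* (1) The functional $\beta$ is a supremum of linear functionals of $\pi$, so it is convex. Mixing two scenarios therefore proves concavity. Monotonicity is immediate. The scenario $\delta_\varnothing$ has $\beta=0$ and payoff $L(v)$.

(2) If $Y$ has law $\pi$, then the law of $xY$ has $\beta$-value $x\vee\beta(\pi)$. Indeed, the first coordinate is deterministic, so a stopping time either always stops there or always continues.

(3) Parametrize scenarios by a number $n$, a probability vector $(\theta_i)_{i\le n}$ and histories $u^1,\dots,u^n$. These parameters form a standard Borel space, and $\sum_i\theta_iL(vu^i)$ is jointly Borel.

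The restrictions of stopping times to the padded histories are exactly the positive integer vectors $(t_i)$ such that $t_j=t_i$ whenever $u^i$ and $u^j$ agree through time $t_i$. There are countably many integer vectors, and each satisfies this condition on a Borel set of parameters. So $\beta$ is Borel, and the set in question is the projection of a Borel set.

(4) Let $\beta(\pi)\le1$. On the finite support of $\pi$, the padded sequence is an e-process in its natural filtration. Let $\mathcal F_t$ be the full power set for $t\ge1$. Then $1\vee|Y|$, where $|Y|$ is the length of $Y$, is a bounded $\mathbb F$-stopping time. Condition (c) gives $\mathbb E_\pi[L(Y)]\le1$, so $V(\varnothing,1)\le1$.

Monotonicity handles $m\le1$. For $m>1$, concavity and nonnegativity give $V(\varnothing,m)\le mV(\varnothing,1)$. Finiteness at other histories follows from (2).

(5) We have $C^w(vY)=C^w(v)+\sum_{s\ge1}w(vY_{1:s})Y_s$, and these weights sum to at most $h^w(v)$. Apply Lemma 1. ∎

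### A.2 Proof of Theorem 1

Lemma 1 gives (d) $\Rightarrow$ (b). If (b) holds, the output is adapted to every finer filtration, and its value at any positive stopping time is at most its supremum. This gives (a), and (a) $\Rightarrow$ (c) is immediate.

Assume (c). Say that a position $(c,h)$ *covers* $v$ if $V_L(v,m)\le c+hm$ for all $m\ge0$. We construct $w$ by induction on the length of $v$, so that $(C^w(v),h^w(v))$ covers $v$.

Let $(c^-(v),h^-(v))$ be the position before the sale at $v$. It is $(0,1)$ at the empty history, and otherwise it is the position at the parent of $v$, which is Borel in $v$ by induction. We have
$$V_L(v,m)\le c^-(v)+h^-(v)\,(p(v)\vee m)\quad\text{for all }m\ge0.$$
At the empty history this is Lemma 3(4). Elsewhere it follows from Lemma 3(2), because the parent is covered. By Lemma 2, the sales that lead to a covering position form a nonempty interval $[a(v),b(v)]\subseteq[0,h^-(v)]$.

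It remains to choose from this interval in a Borel way. For rational $q\ge0$, consider the inequality
$$V_L(v,m)>c^-(v)+h^-(v)m+q\,(p(v)-m). \tag{8}$$
We have $a(v)>q$ exactly when (8) holds for some $m<p(v)$. We have $b(v)<q$ exactly when $h^-(v)<q$ or (8) holds for some $m>p(v)$. By Lemma 3(3), the sets $\{a>q\}$ and $\{b<q\}$ are analytic, and they are disjoint because $a\le b$.

Disjoint analytic sets can be separated by a Borel set (Lusin's theorem; Kechris, 1995, Theorem 14.7). Choose a Borel set $B_q$ that contains $\{a>q\}$ and misses $\{b<q\}$, and put
$$w(v)=\sup\big(\{0\}\cup\{q:v\in B_q\}\big).$$
Then $w$ is Borel and $a\le w\le b$. Where $p(v)=0$, reset $w(v)=0$, which is allowed because $a(v)=0$ there.

This completes the induction. Taking $m=0$ gives $L(v)\le V_L(v,0)\le C^w(v)$, which is (d). ∎

### A.3 Proof of Theorem 2

By Theorem 1, an admissible e-lifter is the cash $C$ of a rule $w$, and to test admissibility it suffices to compare $C$ with the cash $C'$ of other rules $w'$.

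Suppose that $C'\ge C$ and $C'\ne C$. Let $v$ be a shortest history at which the two rules differ. Both vanish at price zero, so $p(v)>0$. Since $C'(v)\ge C(v)$,
$$\epsilon:=w'(v)-w(v)>0,\qquad C'(v)=C(v)+\epsilon p(v),\qquad h'(v)=h(v)-\epsilon. \tag{9}$$

**(a)** Let $R(v,m)$ be the numerator in (5). Lemma 3(1) and 3(5) give $0\le R(v,m)\le h(v)m$.

If $C$ is inadmissible, take $v$ and $\epsilon$ as in (9). Lemma 3(5) gives $V_C(v,m)\le C'(v)+h'(v)m$. This says that $R(v,m)\ge\epsilon(m-p(v))$, so (5) fails.

Conversely, suppose that the infimum in (5) equals $\epsilon>0$ at some $v$ with $p(v)>0$. Letting $m\to\infty$ shows that $\epsilon\le h(v)$. The inequality $R(v,m)\ge\epsilon(m-p(v))$ holds for all $m\ge0$, so the position $(C(v)+\epsilon p(v),\,h(v)-\epsilon)$ covers $v$ for the transform $C$.

Increase the sale at $v$ by $\epsilon$. On proper extensions of $v$, continue with the construction of Appendix A.2 applied to $C$, and keep $w$ elsewhere. The resulting cash dominates $C$. It is strictly larger at $v$, and hence at the nonempty history $v0$. So $C$ is inadmissible.

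**(b)** If $\inf_uh(vu)=\eta>0$ for some $v$, then selling an extra $\eta$ at the history obtained by appending the price $1$ to $v$ is feasible. This is a strict improvement.

Now assume that all these infima vanish. Suppose that $C'\ge C$ and $C'(x_{1:t})=C(x_{1:t})+\delta$ with $\delta>0$. Set $x_{t+1}=2x_t^*$, and extend the history to a time $T\ge t+1$ with $h_T<\delta/(2x_t^*)$. For the record rule $w$, the left side of (2) equals $1-h_T$. For $w'$ it is therefore at least
$$1-h_T+\frac{\delta}{2x_t^*}>1,$$
which contradicts (2).

**(c)** If $L$ is lower semicontinuous, then so is $V_L(\cdot,m)$, as a supremum of such functions. The finite concave function $V_L(v,\cdot)$ is continuous on $(0,\infty)$, so the infimum defining $b(v)$ can be restricted to rational $m$. Thus $b$ is Borel at each stage of Appendix A.2, and we may choose $w=b\,\mathbf 1\{p>0\}$.

If the resulting $C\ge L$ were inadmissible, (9) would give $w'(v)>b(v)$. But $C'\ge L$, so the position of $w'$ covers $v$ by Lemma 3(5). This contradicts Lemma 2. ∎

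### A.4 Proof of Corollary 2

**(a)** The function $A_x$ is nondecreasing. If $L\le C^w$, then $A_x(y)\le\sum_tw_tx_t\mathbf 1\{x_t^*\le y\}$. Therefore
$$\int_1^\infty A_x(y)y^{-2}dy\le\sum_tw_t\frac{x_t}{x_t^*}\le1.$$

**(b)** Sufficiency follows from (3) and Theorem 1. For necessity, define the nondecreasing function
$$A(y)=\sup\{f(z,u):1\le z\le y,\ 0\le u\le z\}.$$
Fix $1=y_1<\dots<y_n<y_{n+1}=\infty$, and choose pairs with $1\le z_i\le y_i$ and $0\le u_i\le z_i$. Form a path $x$ by listing the pairs $z_i,u_i$ in nondecreasing order of $z_i$, followed by zeros. Then $A_x(y)\ge f(z_i,u_i)$ for $y\ge y_i$, so part (a) gives
$$\sum_if(z_i,u_i)\Big(\frac1{y_i}-\frac1{y_{i+1}}\Big)\le1.$$
Taking suprema over the pairs replaces $f(z_i,u_i)$ by $A(y_i)$. Refining and extending the grid gives (1) by monotone convergence. ∎

### A.5 Proof of Theorem 3

**(a)** Put $w_0=g(1)$ and $w_t=(D_t-D_{t-1})g(D_t)$. Since $w_t\le\int_{D_{t-1}}^{D_t}g$, the sales total at most one, and $w$ is a record rule. Its cash satisfies
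$$C_t=g(1)+\sum_{s=1}^t(x_s^*-x_{s-1}^*)g(D_s)\ge x_t^*g(D_t).$$
Theorem 1 applies.

**(b)** The increments $d_s=D_s-D_{s-1}$ lie in $[0,1)$, and $\prod_{s\le t}(1-d_s)=1/x_t^*\to0$. Hence $D_t\to\infty$. Suppose that $L_t\ge\epsilon x_t^*g(D_t)$ for some $\epsilon>0$ and all $t\ge t_0$. Theorem 1 and (2) give
$$1\ge\sum_{t\ge t_0}L_t\Big(\frac1{x_t^*}-\frac1{x_{t+1}^*}\Big)\ge\epsilon\sum_{t\ge t_0}g(D_t)(D_{t+1}-D_t)\ge\epsilon\int_{D_{t_0}}^\infty g=\infty,$$
a contradiction. ∎

### A.6 Proof of Theorem 4

**Sufficiency.** Fix a null distribution $P$, inputs satisfying (6), a portfolio and a bounded $\mathbb F$-stopping time $\tau\ge1$. The sales $w^k$ are $\mathbb G^k$-adapted.

For $k\notin J$, the contribution of input $k$ to $W_\tau$ is at most $\sum_tw_t^ke_t^k$, which has expectation at most $\lambda_k$ by Lemma 1. For $k\in J$, the same bound follows from Lemma 1 with the $\mathbb F$-adapted weights
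$$w_t^k\mathbf 1\{t<\tau\}+\Big(\lambda_k-\sum_{s<t}w_s^k\Big)\mathbf 1\{t=\tau\}.$$
Hence $\mathbb E_P[W_\tau]\le1$. If $L$ has the stated domination property, apply it with $Q$ equal to the law of the inputs under $P$. This gives $\mathbb E_P[L_\tau]\le1$.

**Necessity.** Let $L$ be a combiner and fix $Q$.

*Step 1: a test space.* Let $\Omega$ be the space of nonempty vector histories. Let $N$ be the length of a history, and let $X_t$ be its coordinates padded with zeros, with $X_0^k=1$. Define
$$\mathcal F_t=\sigma\big(X_s,\mathbf 1\{N=s\}:1\le s\le t\big),\qquad \mathcal G_t^k=\sigma\big(X_s^j:j\preceq k,\ s\le t\big)\quad(k\notin J),$$
and set $\mathbb G^k=\mathbb F$ for $k\in J$. These filtrations satisfy (6), and $N$ is a finite $\mathbb F$-stopping time. As a function on $\Omega$, $L$ equals $L(X_{1:N})$.

Let $Q_t$ be the law of the first $t$ coordinates under $Q$. The variable $S=\sum_{k,t}X_t^k$ is finite and at least one. Let $\nu$ be the probability measure proportional to $S^{-1}\sum_{t\ge1}2^{-t}Q_t$. Then $S\in L^1(\nu)$.

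*Step 2: compactness.* Let $\mathcal W$ be the set of families $(\lambda,w)$ in which $\lambda$ is a probability vector, each $w_t^k\in L^\infty(\nu)$ is nonnegative with a $\mathcal G_t^k$-measurable version, and $\sum_{t\le T}w_t^k\le\lambda_k$ a.e. for all $k$ and $T$. These constraints are convex and weak\*-closed. By the Banach–Alaoglu and Tychonoff theorems, $\mathcal W$ is compact in the product topology.

Put $Z(w)=\sum_{k,t}w_t^kX_t^k$. For $f\in L^\infty(\nu)$, the series $\sum_{k,t}\int fX_t^kw_t^k\,d\nu$ has continuous terms and converges uniformly on $\mathcal W$, because $S$ is integrable. Thus $Z$ is continuous into $L^1(\nu)$ with its weak topology. It follows that $Z(\mathcal W)$ is convex and weakly compact, and that $Z(\mathcal W)-L_+^1(\nu)$ is convex and closed.

*Step 3: separation.* Suppose that $L\wedge n\notin Z(\mathcal W)-L_+^1(\nu)$ for some $n$. The Hahn–Banach theorem gives $f\in L^\infty(\nu)$ with
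$$\int f\,(L\wedge n)\,d\nu>\sup_{(\lambda,w)\in\mathcal W,\ R\in L^1_+}\int f\,(Z(w)-R)\,d\nu .$$
This forces $f\ge0$ and $f\ne0$. Normalize $f$ so that $dP=f\,d\nu$ is a probability measure. Then
$$\mathbb E_P[L]>m:=\sup_{\mathcal W}\mathbb E_P[Z(w)].$$
Taking $\lambda_k=1$ and $w_t^k=\mathbf 1\{\tau=t\}$ shows that $\mathbb E_P[X_\tau^k]\le m$ for every bounded $\mathbb G^k$-stopping time $\tau$. The choice $\tau=0$ gives $m\ge1$.

Let $\mathbf 0$ be the one-step history consisting of the zero vector, and put
$$P'=m^{-1}P+(1-m^{-1})\delta_{\mathbf 0}.$$
For $\tau\ge1$ we have $\mathbb E_{P'}[X_\tau^k]=\mathbb E_P[X_\tau^k]/m\le1$. So each $X^k$ is an e-process for $P'$ in $\mathbb G^k$. Stopping the combiner at $N\wedge T$ and using Fatou's lemma gives $\mathbb E_{P'}[L]\le1$. But $\mathbb E_{P'}[L]\ge\mathbb E_P[L]/m>1$, a contradiction.

Consequently the closed sets $\{(\lambda,w)\in\mathcal W:Z(w)\ge L\wedge n\text{ a.e.}\}$ are nonempty. They decrease with $n$, so compactness gives $(\lambda,w)$ with $Z(w)\ge L$, $\nu$-a.e.

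*Step 4: extracting a portfolio.* For $k\notin J$, write $w_t^k$ as a nonnegative Borel function $\tilde w_t^k$ of $(X_{1:t}^j)_{j\preceq k}$. For $k\in J$, write it as a nonnegative Borel function of $X_{1:t}$ and the indicators $\mathbf 1\{N=s\}$, $s\le t$, and obtain $\tilde w_t^k$ by setting those indicators to zero. In the second case $\tilde w_t^k(X_{1:t})=w_t^k$ a.e. on $\{N>t\}$. Define recursively
$$\hat w_t^k=\tilde w_t^k\wedge\Big(\lambda_k-\sum_{s<t}\hat w_s^k\Big).$$
Then $(\lambda,\hat w)$ is a portfolio.

At $\nu$-almost every history of length $t$, we have $\hat w_s^k=w_s^k$ for $s\le t$ if $k\notin J$, and for $s<t$ if $k\in J$. For $k\in J$, the contribution to (7) is then
$$\sum_{s<t}w_s^kx_s^k+\Big(\lambda_k-\sum_{s<t}w_s^k\Big)x_t^k\ \ge\ \sum_{s\le t}w_s^kx_s^k .$$
Thus $W\ge Z(w)\ge L$, $\nu$-a.e. Every $Q_t$ is absolutely continuous with respect to $\nu$, so $L_t\le W_t$ for all $t\ge1$, $Q$-a.s. ∎

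## Appendix B. Proof of Proposition 1

We encode the classical obstruction to Borel medial limits (see Meyer, 1973, for this notion). Averaging produces a finitely additive limit almost everywhere for each measure, but no Borel function does so everywhere.

Code $S\subseteq\mathbb N=\{1,2,\dots\}$ by $c(S)=\sum_{n\in S}2\cdot3^{-n}$. Say that $(S_1,S_2,S_3)$ has *index* $r$ if every sufficiently large integer belongs to exactly $r$ of the three sets. Define a nonnegative Borel function $L$ as follows.

- At time two, $L=\frac13\sum_kx_2^k$ if no $x_2^k$ equals one.
- At time three, $L=1+(z-1)r/3$ if $x_1=(c(S_k))_{k\le3}$ for a triple of index $r$, $x_2=(1,1,1)$, and $x_3=(z,z,z)$ with $z\in\{0,2\}$.
- At all other histories, $L=0$.

**$L$ is a combiner.** Given $Q$, define a finite measure on $2^{\mathbb N}$ by $\rho(B)=\sum_kQ(x_1^k\in c(B))$. By weak compactness in $L^2(\rho)$ and Mazur's lemma, there are finite convex combinations $f_j$ of the functions $S\mapsto\mathbf 1\{n\in S\}$, $n\ge j$, that converge $\rho$-a.e. Let $f=\limsup_jf_j$. For a triple of index $r$, we have $\sum_kf_j(S_k)=r$ for large $j$. Hence $\sum_kf(S_k)=r$ whenever the three sequences converge.

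Take $\lambda_k=1/3$ and sell all of input $k$ at time two, with one exception. If $(x_1^k,x_2^k)=(c(S),1)$, keep $f(S)/3$ and sell it at time three. This portfolio dominates $L$, $Q$-a.s., so Theorem 4 applies.

**No portfolio dominates $L$ everywhere.** Suppose that one does. Fix $x_1$, and let $x_2^k\to\infty$ with the other two coordinates equal to zero. Domination requires a holding of at least $1/3$ in input $k$ after time one. This holds for each $k$, so $\lambda_k=1/3$ and nothing is sold before time two.

Let $\varphi_k(S)/3$ be the holding in input $k$ after its own history $(c(S),1)$. Each $\varphi_k$ is Borel. At the time-three histories above,
$$W_3\le1+\frac{z-1}3\sum_k\varphi_k(S_k).$$
Domination for both $z=0$ and $z=2$ therefore forces
$$\sum_k\varphi_k(S_k)=r\quad\text{for every triple of index }r. \tag{10}$$

Any set $S$ can be completed to a triple of index one by $S^c$ and $\emptyset$, and changing finitely many elements of $S$ preserves the index. So each $\varphi_k$ is invariant under finite changes. A Borel subset of $2^{\mathbb N}$ with this invariance is meager or comeager (Kechris, 1995, Theorem 8.47). Applying this to rational level sets shows that $\varphi_k$ equals a constant $\gamma_k$ on a comeager set $G_k$.

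For a coloring in $\{1,2,3\}^{\mathbb N}$, let $S_k$ be its $k$th color class. The maps from a coloring to $S_k$ and to $S_k^c$ are continuous and open, so preimages of comeager sets are comeager. By Baire's theorem, some coloring has $S_k\in G_k$ and $S_k^c\in G_k$ for all $k$. The triple $(S_k)$ has index one, and the triple $(S_k^c)$ has index two. By (10), $\gamma_1+\gamma_2+\gamma_3$ equals both one and two, a contradiction. ∎
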